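# Linear or Exactly 1/k: Rates of Linearized ADMM at Second-Order Stationary Points in Background/Foreground Extraction

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The known rates of the linearized alternating direction method of multipliers (LADMM) for background/foreground extraction depend on an unknown Kurdyka-Łojasiewicz (KL) exponent. We ask which rates actually occur for the least-squares model with a bridge, fraction or logistic regularizer and a polyhedral background constraint. Under explicit parameter conditions, and for every blur matrix and every video, a bounded LADMM sequence with a second-order stationary limit converges either linearly or with error of exact order $1/k$. The objective has KL exponent $3/4$ at all such points, and no smaller exponent is valid for all matrices. The best uniform rate obtainable from the exponent is therefore $k^{-1/2}$, which the algorithm always beats. The cause is the negative fourth derivative of the regularizer. Second-order stationarity cannot be dropped: for large proximal parameters, each of the rates $k^{-1/2},k^{-1/3},\dots$ occurs at a strict saddle of a one-pixel video.

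**INDEX TERMS** Alternating direction method of multipliers, convergence rate, image processing, Kurdyka-Łojasiewicz exponent, nonconvex regularization.

## I. INTRODUCTION

We consider the three-block problem

$$\min_{x,y,z}\ f(x)+\delta_\Omega(y)+\tfrac12\|z\|^2\quad\text{s.t.}\quad Ax+By+z=b, \tag{1}$$

where $A\in\mathbb R^{l\times m}$, $B\in\mathbb R^{l\times n}$, $\delta_\Omega$ is the indicator function of a nonempty polyhedron, and $f(x)=\sum_i\varphi(|x_i|)$. In background/foreground extraction [1], [2], $b$ is a video, $A=B$ is a blur and $x$ is the foreground. The set $\Omega$ consists of the videos with identical frames and entries in $[-1,1]$. The regularizers used in those papers are

$$\varphi(t)=\mu t^p\ \text{(bridge)},\qquad \varphi(t)=\frac{\mu\xi t}{1+\xi t}\ \text{(fraction)},\qquad \varphi(t)=\mu\log(1+\xi t)\ \text{(logistic)},$$

with $\mu,\xi>0$ and $0<p<1$. Put $w=(x,y)$ and $C=[A\ \ B]$. Eliminating $z$ gives the objective

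$$F(w)=f(x)+\delta_\Omega(y)+\tfrac12\|Cw-b\|^2. \tag{2}$$

The augmented Lagrangian of (1) is

$$L_\beta=f(x)+\delta_\Omega(y)+\tfrac12\|z\|^2-\langle\lambda,Cw+z-b\rangle+\tfrac\beta2\|Cw+z-b\|^2.$$

Zhang, Yang, Wang and Chen [1] proposed the following method.

**Algorithm 1 (LADMM).** Choose $\alpha,\beta,r,s>0$ and $\omega^0=(x^0,y^0,z^0,\lambda^0)$. For $k=0,1,\dots$, compute

$$\begin{aligned}
x^{k+1}&\in\arg\min_x\ L_\beta(x,y^k,z^k,\lambda^k)+\tfrac12\|x-x^k\|^2_{rI-\beta A^TA},\\
y^{k+1}&=\arg\min_y\ L_\beta(x^{k+1},y,z^k,\lambda^k)+\tfrac12\|y-y^k\|^2_{sI-\beta B^TB},\\
z^{k+1}&=\arg\min_z\ L_\beta(x^{k+1},y^{k+1},z,\lambda^k),\\
\lambda^{k+1}&=\lambda^k-\alpha\beta(Cw^{k+1}+z^{k+1}-b).
\end{aligned}$$

Following Attouch and Bolte [3], their Theorem 20 bounds the error by $O(k^{-(1-\theta)/(2\theta-1)})$ when the KL exponent $\theta$ lies in $(1/2,1)$. The exponent is not determined there, and the bound becomes arbitrarily weak as $\theta\to1$. This leads to our question: *how slowly can LADMM really converge with these three regularizers?*

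Several cases of the exponent are understood. Li and Pong [5] obtained $\theta=1/2$ for piecewise quadratic regularizers such as SCAD and MCP. For unconstrained bridge regression, Hu, Li, Meng and Yang [6] used the sign of $\varphi^{(4)}$ to prove quadratic growth and linear convergence at local minimizers. The exponent $1/2$ at these minimizers is treated in [7]. For a different class, the square reparametrizations of polyhedral composite problems, Ouyang [8] found the exponents $1/2$ and $3/4$ at second-order stationary points.

For analytic gradient flows, Kurdyka, Mostowski and Parusiński [9] introduced characteristic exponents by comparing the radial and spherical parts of the gradient. Choi and Hung [10] showed that a slowly convergent flow has an exact power rate from a finite set. That set depends on the function and is not explicit.

These results give no data-independent rate for (1). We combine the sign observation of [6] with the radial comparison of [9] and prove the following, under Assumptions 1 and 7 below.

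1. A bounded LADMM sequence with a second-order stationary limit converges linearly or at the exact rate $1/k$ (Theorem 14). This covers all local minimizers, with no rank, genericity or strict complementarity condition. The rate $1/k$ can occur even at a global minimizer (Example 15).
2. The KL exponent $3/4$ holds at every second-order stationary point (Theorem 12), and it is optimal over all matrices $A=B$ (Proposition 16). Hence the first result cannot be obtained by inserting a better exponent into the known rate formula.
3. For large $r,s$ and $\alpha\beta\ne1+\beta$, both hypotheses matter. Every rate $k^{-1/(j-2)}$, $j=4,5,\dots$, occurs at a strict saddle (Theorem 18). If $\varphi^{(4)}>0$ at a point where $\varphi'>0>\varphi''$, the rate $k^{-1/2}$ occurs at a strict local minimizer (Proposition 19).

Section II collects definitions and tools. Section III proves the rates, Section IV shows that they are sharp, and Section V concludes.

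## II. PRELIMINARIES

We write $\partial$ for the limiting subdifferential, and $T_\Omega,N_\Omega$ for the tangent and normal cones. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants. These may depend on the problem and the sequence, but not on the iteration index or the varying point.

**Assumption 1:** The function $\varphi:[0,\infty)\to[0,\infty)$ is continuous with $\varphi(0)=0$. It is analytic on $(0,\infty)$, where $\varphi^{(4)}<0$. In addition, one of the following holds:

(a) $\varphi$ extends analytically to $0$, with $\varphi'(0)>0$ and $\varphi^{(4)}(0)<0$;

(b) $\varphi'(t)\to+\infty$ as $t\downarrow0$.

The fraction and logistic regularizers satisfy (a), and the bridge regularizer satisfies (b). All three have $\varphi'>0$, $\varphi''<0$ and $\varphi'''>0$.

**Definition 2:** $F$ has *KL exponent* $\theta$ at $w^*$ if $\operatorname{dist}(0,\partial F(w))\gtrsim(F(w)-F(w^*))^\theta$ for all $w\in\operatorname{dom}F$ near $w^*$ with $F(w)>F(w^*)$.

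Fix $w^*\in\operatorname{dom}F$ and let $\mathcal I=\{i:x_i^*=0\}$. For $d=(d_x,d_y)$, let $d_i$ denote the entries of $d_x$, and put

$$\begin{aligned}
\ell(d)&=\langle Cw^*-b,Cd\rangle+\sum_{i\notin\mathcal I}\varphi'(|x_i^*|)\operatorname{sign}(x_i^*)d_i+\sum_{i\in\mathcal I}\varphi'(0+)|d_i|+\delta_{T_\Omega(y^*)}(d_y),\\
Q(d)&=\|Cd\|^2+\sum_i\varphi''(|x_i^*|)d_i^2 .
\end{aligned}$$

In case (b) we set $\infty\cdot0=0$ and omit the indices $i\in\mathcal I$ from $Q$. The function $\ell$ is polyhedral and sublinear, and $0\in\partial F(w^*)$ if and only if $\ell\ge0$.

**Definition 3:** Let $w^*$ be a critical point, with critical cone $\mathcal K=\{d:\ell(d)=0\}$. We call $w^*$ *second-order stationary* if $Q\ge0$ on $\mathcal K$, and a *strict saddle* otherwise. *Strict complementarity* means that $\mathcal K$ is a subspace.

Taylor expansion along $\mathcal K$ shows that every local minimizer is second-order stationary.

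We will use a local model of $F$ at a critical point. Let

$$\chi_u(t)=\varphi(u+t)-\varphi(u)-\varphi'(u)t-\tfrac12\varphi''(u)t^2.$$

For $i\notin\mathcal I$ put $\psi_i(t)=\chi_{|x_i^*|}(\operatorname{sign}(x_i^*)t)$. For $i\in\mathcal I$ put $\psi_i(t)=\chi_0(|t|)$ in case (a) and $\psi_i=0$ in case (b). Define

$$E(d)=\ell(d)+\tfrac12Q(d)+\sum_i\psi_i(d_i).$$

If $d$ is small, $v\in\partial F(w^*+d)$ and $\|v\|<1$, then

$$E(d)=F(w^*+d)-F(w^*),\qquad v\in\partial E(d). \tag{3}$$

This is immediate in case (a). In case (b), the bound $\|v\|<1$ forces $d_i=0$ for $i\in\mathcal I$, and both subdifferentials have the factor $\mathbb R$ in those coordinates.

On a small closed ball, $E$ is globally subanalytic, so it has the KL property [12]. By (3), so does $F$.

**Definition 4 ([4]):** A sequence $\{w^k\}\subset\operatorname{dom}F$ is a *descent sequence* for $F$ if there are $a_1,a_2>0$ and $v^{k+1}\in\partial F(w^{k+1})$ such that

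$$F(w^k)-F(w^{k+1})\ge a_1\|w^{k+1}-w^k\|^2,\qquad \|v^{k+1}\|\le a_2\|w^{k+1}-w^k\|. \tag{4}$$

**Lemma 5 ([4, Theorem 2.9]):** Let a function be continuous on its closed domain and have the KL property. Then each of its bounded descent sequences converges to a critical point.

**Lemma 6 ([11]):** Let all sets and functions below be globally subanalytic.

(i) If $\varrho>0$ on a set $Z$ and $\inf_Z\varrho=0$, there is a globally subanalytic curve $\gamma:(0,\varepsilon)\to Z$ with $\varrho(\gamma(t))\to0$ as $t\downarrow0$.

(ii) Near $0$, a function on $(0,\varepsilon)$ either vanishes identically or has a Puiseux expansion $ct^\nu+\cdots$ with $c\neq0$, which may be differentiated termwise.

## III. CONVERGENCE ANALYSIS

Assumption 1 is in force throughout this section. We impose the following conditions on the parameters.

**Assumption 7:** $\dfrac{2}{\beta(1+\beta)}<\alpha<\dfrac{2\beta}{1+\beta}$, $\ r>\beta\|A\|^2$, and $s>\beta\|B\|^2$.

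**Remark 8:** This includes the parameters allowed for (1) in [1], where $\beta>1$, $\alpha<(1+\sqrt5)/2$ and

$$\alpha\beta(\beta-1)>2\max\{1,\ \alpha^3/(1+\alpha-\alpha^2)\}.$$

Only the upper bound on $\alpha$, for $\alpha>1$, needs checking. With $t=\alpha/(2-\alpha)$ we have $\beta(\beta-1)>t(t-1)$, because

$$\alpha(2-\alpha)^2-(\alpha-1)(1+\alpha-\alpha^2)=1-2\alpha(\alpha-1)(2-\alpha)>0.$$

Hence $\beta>t$, which is the required bound.

The first lemma is a routine variant of the potential arguments in [1], [2]. We need a potential that has the same form as $F$. Put $e^k=b-Cw^k-z^k$.

**Lemma 9:** Under Assumption 7, there is $c_0>0$ such that $\{(w^k,e^k)\}_{k\ge1}$ is a descent sequence for

$$P(w,e)=F(w)+c_0\|e\|^2.$$

Moreover, $\|e^k\|^2\lesssim P(w^k,e^k)-P(w^{k+1},e^{k+1})$.

*Proof:* Let $\Delta$ denote the change from step $k$ to step $k+1$, and put $\tau=\alpha\beta$. The last two updates read $z^{k+1}=\lambda^k+\beta e^{k+1}$ and $\Delta\lambda=\tau e^{k+1}$. Thus $\lambda^k=z^k+(\tau-\beta)e^k$ for $k\ge1$, and

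$$q^k:=\lambda^k+\beta e^k=b-Cw^k+(\tau-1)e^k.$$

With $\Pi_\Omega$ the projection onto $\Omega$, the algorithm becomes

$$\begin{aligned}
&x^{k+1}\in\arg\min_x\ f(x)-\langle A^Tq^k,x\rangle+\tfrac r2\|x-x^k\|^2,\\
&y^{k+1}=\Pi_\Omega\big(y^k+s^{-1}B^T(q^k-\beta A\Delta x)\big),\\
&(1+\beta)\Delta e=-\tau e^k-C\Delta w .
\end{aligned} \tag{5}$$

The first two lines imply

$$\Delta f\le\langle q^k,A\Delta x\rangle-\tfrac r2\|\Delta x\|^2,\qquad 0\le\langle q^k-\beta A\Delta x,B\Delta y\rangle-s\|\Delta y\|^2.$$

Add these to the change in $\frac12\|Cw-b\|^2$ and use the bounds on $r,s$. For some $\varepsilon>0$ we get

$$\Delta F\le-\varepsilon\|\Delta w\|^2+G,\qquad G:=(\tau-1)\langle e^k,C\Delta w\rangle-\tfrac{\beta-1}2\|C\Delta w\|^2 .$$

Put $e_\pm=(e^k\pm e^{k+1})/2$ and $\sigma=2+2\beta-\tau>0$. Then $C\Delta w=-\tau e_++\sigma e_-$, and expansion gives

$$G=c_0(\|e^k\|^2-\|e^{k+1}\|^2)-c_1\|e_+\|^2-c_2\|e_-\|^2, \tag{6}$$

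where

$$c_0=\tfrac14[(\tau-1)(\sigma-\tau)+(\beta-1)\tau\sigma],\quad c_1=\tfrac\tau2[\tau(1+\beta)-2],\quad c_2=\tfrac{\sigma\beta}2[2\beta-\alpha(1+\beta)].$$

Assumption 7 gives $c_1,c_2>0$. To see that $c_0>0$, evaluate the algebraic identity (6) at $e^k\ne0$ and $e^{k+1}=\gamma e^k$, where $\gamma=1-\tau/(1+\beta)\in(-1,1)$. There $G=0$, which forces $c_0>0$. This proves sufficient decrease and the bound on $e^k$.

The optimality conditions in (5) show that

$$C^T\big((\tau-1)e^k+C\Delta w\big)-\big(r\Delta x,\ \beta B^TA\Delta x+s\Delta y\big)\in\partial F(w^{k+1}).$$

The last line of (5) gives $\|e^k\|+\|e^{k+1}\|\lesssim\|\Delta w\|+\|\Delta e\|$. The second inequality in (4) follows. □

The proof used no property of $\varphi$ beyond continuity and nonnegativity. Note also that $P$ is an instance of (2), with background variable $(y,e)\in\Omega\times\mathbb R^l$ and residual $(Cw-b,\sqrt{2c_0}\,e)$. It therefore suffices to study descent sequences for $F$.

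The fourth derivative enters through the next lemma.

**Lemma 10:** Let $w^*$ be second-order stationary. There are $c,c'>0$ such that, for all small $d$ and all $v\in\partial E(d)$,

$$2\ell(d)+\tfrac12Q(d)\ge0, \tag{7}$$

$$3E(d)-\langle v,d\rangle\ge2\ell(d)+\tfrac12Q(d)+c\|d_x\|^4, \tag{8}$$

$$\langle v,d\rangle-2E(d)\le c'\|d_x\|^3. \tag{9}$$

*Proof:* Let $\hat d$ be the projection of $d$ onto $\mathcal K$. Hoffman's bound [13] gives $\|d-\hat d\|\lesssim\ell(d)$. Since $Q(\hat d)\ge0$ and $\|\hat d\|\le\|d\|$, we have $Q(d)\ge-O(\|d\|)\ell(d)$. This proves (7).

Every $u\in\partial\ell(d)$ satisfies $\langle u,d\rangle=\ell(d)$, so

$$\langle v,d\rangle=\ell(d)+Q(d)+\sum_id_i\psi_i'(d_i).$$

Inequality (9) follows from $\ell\ge0$ and $t\psi_i'(t)-2\psi_i(t)=O(|t|^3)$. For (8), the cubic terms cancel:

$$3\psi_i(t)-t\psi_i'(t)=-\tfrac1{24}\varphi^{(4)}(|x_i^*|)\,t^4+O(|t|^5)\gtrsim t^4 .$$

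This holds for every $i$, except for $i\in\mathcal I$ in case (b), where $d_i=0$. □

We next identify the points at which a subgradient can be as small as $E(d)/\|d\|$. Part (i) below is the Bochnak-Łojasiewicz inequality, and the curve argument follows [9].

**Lemma 11:** Let $w^*$ be second-order stationary.

(i) For all small $d$ and $v\in\partial E(d)$, we have $\|v\|\|d\|\gtrsim E(d)$.

(ii) For each $M>0$ there is $\delta>0$ with the following property. If $\|d\|\le\delta$, $E(d)>0$, $v\in\partial E(d)$ and $\|v\|\|d\|\le ME(d)$, then

$$E(d)\ge\delta\|d\|^2\qquad\text{or}\qquad\delta\|d\|^3\le E(d)\le\delta^{-1}\|d\|^3 .$$

(iii) If $w^*$ is a local minimizer with strict complementarity, $\delta$ can be chosen so that the first alternative always holds.

*Proof:* Consider a globally subanalytic curve $(d(t),v(t))$ with $d\to0$, $E(d)>0$ and $v\in\partial E(d)$. Parametrize it so that $\|d(t)\|=t$. By Lemma 6,

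$$d=t\bar d+o(t),\qquad d'=\bar d+o(1),\qquad E(d)\asymp t^\nu\ \text{ for some }\nu>0.$$

Since $E$ is the sum of a convex function and a $C^1$ function, $(E\circ d)'=\langle v,d'\rangle$. Consequently

$$(\nu+o(1))E(d)=t\langle v,d'\rangle=\langle v,d\rangle+o(\|v\|\|d\|). \tag{10}$$

If (i) failed, Lemma 6 would give such a curve with $\|v\|\|d\|/E(d)\to0$. This contradicts (10).

Now suppose that $\|v\|\|d\|\le ME(d)$ along the curve and that $\nu>2$. Then (10) gives $\langle v,d\rangle=(\nu+o(1))E(d)$. By (7) and (8), $\nu\le3$. By (9),

$$E(d)\lesssim\|d_x\|^3, \tag{11}$$

so $\nu\ge3$. Thus $\nu=3$.

If (ii) failed, we could apply Lemma 6 to

$$\varrho=\|d\|+E/\|d\|^2+\min\{E/\|d\|^3,\ \|d\|^3/E\}.$$

The resulting curve would have $\nu>2$ and $\nu\ne3$, which is impossible.

If (iii) failed, there would likewise be a curve with $\nu>2$, and hence $\nu=3$. From $E(d)=o(t^2)$ and $\ell\ge0$ we obtain $\ell(\bar d)=0$ and $Q(\bar d)\le0$, so $Q(\bar d)=0$. Since $\pm\bar d\in\mathcal K$, we have $\bar d_i=0$ for $i\in\mathcal I$. For small $u$ of either sign,

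$$E(u\bar d)=c_3u^3+c_4u^4+O(|u|^5),\qquad c_4=\tfrac1{24}\sum_{i\notin\mathcal I}\varphi^{(4)}(|x_i^*|)\bar d_i^4 .$$

Local minimality forces $c_4\ge0$, that is, $\bar d_x=0$. Then (11) gives $E(d)=o(t^3)$, contrary to $\nu=3$. □

**Theorem 12:** Under Assumption 1, $F$ has KL exponent $3/4$ at every second-order stationary point.

*Proof:* First let $B=I$, so that $Q(d)\ge\frac12\|d_y\|^2-O(\|d_x\|^2)$. For a small fixed $\varepsilon>0$, either $\|d_x\|\le\varepsilon\|d_y\|$ and $Q(d)\gtrsim\|d\|^2$, or $\|d_x\|\gtrsim\|d\|$. In both cases (7) and (8) give

$$3E(d)-\langle v,d\rangle\ge c\|d\|^4$$

for some $c>0$. If $0<E(d)\le c\|d\|^4/6$, this yields $\|v\|\ge c\|d\|^3/2\gtrsim E(d)^{3/4}$. If $E(d)>c\|d\|^4/6$, Lemma 11(i) yields $\|v\|\gtrsim E(d)/\|d\|\gtrsim E(d)^{3/4}$. By (3) this proves the claim, since subgradients of norm at least $1$ satisfy it trivially.

For general $B$, put

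$$\tilde F(x,u)=f(x)+\delta_{B\Omega}(u)+\tfrac12\|Ax+u-b\|^2.$$

We have $F(x,y)=\tilde F(x,By)$ and $T_{B\Omega}(By)=BT_\Omega(y)$ for $y\in\Omega$. Hence $(x^*,By^*)$ is second-order stationary for $\tilde F$.

For a closed convex cone $T$ with polar $N$,

$$\operatorname{dist}(0,g+N)=\max\{-\langle g,h\rangle:h\in T,\ \|h\|\le1\}.$$

By Hoffman's bound, each $h'\in BT_\Omega(y)$ has a preimage $h\in T_\Omega(y)$ with $\|h\|\lesssim\|h'\|$. The constant is uniform because $\Omega$ has finitely many tangent cones. Therefore

$$\operatorname{dist}(0,\partial F(x,y))\gtrsim\operatorname{dist}(0,\partial\tilde F(x,By)),$$

and the first case applies to $\tilde F$. □

Theorem 12 alone gives the rate $O(k^{-1/2})$. The improvement comes from showing that a convergent sequence cannot remain where $E(d)\ll\|d\|^3$.

**Theorem 13:** Under Assumption 1, let a descent sequence for $F$ converge to a second-order stationary point $w^*$. Then either it converges linearly, or

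$$\|w^k-w^*\|\asymp k^{-1},\qquad F(w^k)-F(w^*)\asymp k^{-3}.$$

Convergence is linear if $w^*$ is a local minimizer with strict complementarity.

*Proof:* Put

$$\rho_k=\|w^k-w^*\|,\qquad E_k=F(w^k)-F(w^*),\qquad \Delta_k=\|w^{k+1}-w^k\|.$$

Then $E_k\downarrow0$. If some $E_k=0$, the sequence is eventually constant. So assume $E_k>0$, and hence $\rho_k>0$, for all $k$. Since $v^k\to0$, (3) applies for large $k$. All indices below are large.

*Step 1: a first bound on the distance.* Concavity, (4) and Theorem 12 give

$$E_i^{1/4}-E_{i+1}^{1/4}\ge\tfrac14E_i^{-3/4}a_1\Delta_i^2\gtrsim\Delta_i^2/\Delta_{i-1}.$$

Hence $2\Delta_i\le\Delta_{i-1}+c(E_i^{1/4}-E_{i+1}^{1/4})$ for some $c>0$. Summing over $i>k$ and using $\Delta_k^2\le E_k/a_1$, we get

$$\rho_k\lesssim E_k^{1/4}. \tag{12}$$

*Step 2: one iteration.* Let $M=32a_2/a_1$, and take $\delta$ from Lemma 11. Write $\Phi_j(k)=E_k/\rho_k^j$ for $j\in\{2,3,5\}$. Call $k$ *radial* if $\|v^k\|\rho_k\le ME_k$. At a radial index,

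$$\Phi_2(k)\ge\delta\qquad\text{or}\qquad\Phi_3(k)\in[\delta,\delta^{-1}]. \tag{13}$$

Suppose that $\Phi_2(k)\le a_1/4$. Then $\Delta_k\le\rho_k/2\le\rho_{k+1}$, so

$$\Phi_j(k+1)\le2^j\Phi_j(k). \tag{14}$$

Suppose also that $k+1$ is not radial, and put $t=\Delta_k/\rho_{k+1}\le1$. By (4), $a_2\Delta_k>ME_{k+1}/\rho_{k+1}$, and therefore

$$\frac{E_k}{E_{k+1}}\ge1+\frac{a_1\Delta_k^2}{E_{k+1}}\ge1+32t\ge(1+t)^5.$$

Since $\rho_k/\rho_{k+1}\le1+t$, we obtain in this case

$$\Phi_j(k+1)\le\Phi_j(k). \tag{15}$$

*Step 3: levels that cannot be crossed upward.* Fix $j$ and $\eta>0$ of one of two kinds:

- $j=2$ and $\eta<\min\{a_1,\delta\}/4$;
- $j=3$, and either $\eta<\delta/8$ or $\eta>\delta^{-1}$.

We claim that, for all large $k$,

$$\Phi_j(k)\le\eta\quad\Longrightarrow\quad\Phi_j(k+1)\le\eta. \tag{16}$$

The hypothesis implies $\Phi_2(k)\le a_1/4$. If the conclusion failed, (14) would give $\eta<\Phi_j(k+1)\le2^j\eta$, and by (15) the index $k+1$ would be radial. For $j=2$, we would have $\Phi_2(k+1)<\delta$ and $\Phi_3(k+1)>\eta/\rho_{k+1}>\delta^{-1}$. For $j=3$, we would have $\Phi_3(k+1)\notin[\delta,\delta^{-1}]$ and $\Phi_2(k+1)\le8\eta\rho_{k+1}<\delta$. Both contradict (13).

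*Step 4: the two regimes.* Suppose first that $\liminf\Phi_2>0$. Lemma 11(i) gives $\|v^k\|\gtrsim E_k^{1/2}$, so $E_k-E_{k+1}\gtrsim E_{k+1}$. Then $E_k$ and $\rho_k\lesssim E_k^{1/2}$ decay geometrically.

Otherwise, (16) implies $\Phi_2\to0$. There must then be infinitely many radial indices. If not, (15) would make $\Phi_5$ eventually nonincreasing, and $E_k\lesssim\rho_k^5$ would contradict (12). In the situation of Lemma 11(iii), radial indices have $\Phi_2\ge\delta$, so this regime cannot occur there.

By (13), $\Phi_3\in[\delta,\delta^{-1}]$ infinitely often. Applying (16) with $\eta>\delta^{-1}$ shows that $\Phi_3$ is bounded. Applying it with $\eta<\delta/8$ shows that $\Phi_3$ is bounded away from zero. Thus $E_k\asymp\rho_k^3$.

*Step 5: the exact rate.* Lemma 11(i) now gives $\|v^k\|\gtrsim E_k^{2/3}$, so $E_k-E_{k+1}\gtrsim E_{k+1}^{4/3}$. Separating the cases $E_k\le2E_{k+1}$ and $E_k>2E_{k+1}$, we find

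$$E_{k+1}^{-1/3}-E_k^{-1/3}\gtrsim1.$$

Hence $E_k\lesssim k^{-3}$ and $\rho_k\lesssim k^{-1}$.

For the lower bound, let $i<k$ be the last index with $\rho_i\ge2\rho_k$. This index exists for large $k$ and tends to infinity with $k$. By Step 2, $\rho_i\le2\rho_{i+1}<4\rho_k$. The Cauchy-Schwarz inequality and (4) give

$$\rho_k\le\rho_i-\rho_k\le\sum_{h=i}^{k-1}\Delta_h\le(kE_i/a_1)^{1/2}\lesssim(k\rho_k^3)^{1/2}.$$

Therefore $\rho_k\gtrsim k^{-1}$. □

We can now state the main result.

**Theorem 14:** Let Assumptions 1 and 7 hold, and let $\{\omega^k\}$ be a bounded sequence generated by LADMM. It converges to a point $\omega^*=(w^*,z^*,\lambda^*)$, where $w^*$ is critical for $F$ and $z^*=\lambda^*=b-Cw^*$. If $w^*$ is second-order stationary, exactly one of the following holds:

(i) $\|\omega^k-\omega^*\|\lesssim\vartheta^k$ for some $\vartheta\in(0,1)$;

(ii) $\|\omega^k-\omega^*\|\asymp\|w^k-w^*\|\asymp k^{-1}$ and $|F(w^k)-F(w^*)|\lesssim k^{-3}$.

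Case (i) holds if $w^*$ is a local minimizer with strict complementarity.

*Proof:* By Lemmas 5 and 9, $(w^k,e^k)$ converges to a critical point $(w^*,0)$ of $P$. Second-order stationarity, local minimality and strict complementarity all pass from $F$ to $P$. We may therefore apply Theorem 13 to $P$.

For $k\ge1$, the vectors $z^k-z^*$ and $\lambda^k-\lambda^*$ are linear functions of $(w^k-w^*,e^k)$. In the sublinear case, Lemma 9 gives $\|e^k\|^2\lesssim k^{-3}$. These two facts yield (i) and (ii). □

Boundedness is automatic when $\Omega$ is bounded and either $\varphi(t)\to\infty$ as $t\to\infty$ or $A$ is injective, since $P$ is then coercive. This covers the video model with the bridge or logistic regularizer and any blur, and with the fraction regularizer and an invertible blur.

## IV. SHARPNESS OF THE RESULTS

Except in Lemma 17 and Proposition 19, $\varphi$ is now one of the three regularizers of Section I.

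### A. THE RATE 1/k AND THE EXPONENT 3/4

**Example 15:** Choose $\bar x>0$, or $\bar x\geq0$ for the fraction and logistic regularizers. Take scalar variables, $\Omega=[-1,1]$, and

$$A=B=a=\sqrt{-\varphi''(\bar x)},\qquad b=a(\bar x+1)+\varphi'(\bar x)/a.$$

The point $(\bar x,1)$ is second-order stationary. For $t\ge0$,

$$R(t):=F(\bar x+t,1)-F(\bar x,1)=\tfrac16\varphi'''(\bar x)t^3+O(t^4).$$

Let $\beta>1$ and $\alpha=1/\beta$, and let Assumption 7 hold with $r$ large. Suppose that $y^k=1$ and $x^k=\bar x+t_k$, with $t_k>0$ small and $k\ge1$. By (5), $x^{k+1}$ minimizes $F(x,1)+\frac{r-a^2}2(x-x^k)^2$. This function is strongly convex on an interval containing all its minimizers, so

$$(r-a^2)(t_{k+1}-t_k)+R'(t_{k+1})=0,\qquad0<t_{k+1}<t_k .$$

Also $y^{k+1}=1$, because $q^k>0$ and $\Delta x<0$. It follows that $kt_k\to2(r-a^2)/\varphi'''(\bar x)$. By continuity of the first step, this happens for an open set of initial points.

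When $\bar x=0$, the limit is a global minimizer. Indeed, $F(\cdot,1)$ is then convex, and $F(x,y)\ge F(\max\{x+y-1,0\},1)$ for $y\in\Omega$.

The next construction is used twice. Let $t_0>0$ satisfy $\varphi'(t_0)>0>\varphi''(t_0)$, let $H\succeq0$ be an $m\times m$ matrix, and let $\mathbf 1$ be the all-ones vector. Set

$$\begin{gathered}
A=B=(H-\varphi''(t_0)I)^{1/2},\qquad\Omega=[-1,1]^m,\qquad w^*=(t_0\mathbf 1,\mathbf 1),\\
b=Cw^*+\varphi'(t_0)A^{-1}\mathbf 1 .
\end{gathered} \tag{17}$$

Then $B^T(b-Cw^*)=\varphi'(t_0)\mathbf 1$ lies in the interior of $N_\Omega(y^*)$. The point $w^*$ is second-order stationary with $\mathcal K=\{d_y=0\}$, and for small $d$,

$$E_0(d):=F(x^*+d,\mathbf 1)-F(w^*)=\tfrac12\langle Hd,d\rangle+\sum_i\chi_{t_0}(d_i).$$

Moreover, $\operatorname{dist}(0,\partial F(x^*+d,\mathbf 1))=\|\nabla E_0(d)\|$.

**Proposition 16:** For every $\theta<3/4$, there is an instance with $A=B\succ0$ and a second-order stationary point at which $F$ does not have KL exponent $\theta$.

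*Proof:* Let $N\ge2$. In the variables $u=(u_0,\dots,u_N,\eta_1,\dots,\eta_{N-1})$, consider the cubic form

$$G(u)=u_0^2u_N+\sum_{i=1}^{N-1}\eta_i(u_0u_{i+1}-u_1u_i).$$

Define $u(\varepsilon)$ by $u_i=\varepsilon^i$ and $\eta_i=-\varepsilon^{N-1-i}$. At this point $G=\varepsilon^N$. The only partial derivatives that can be nonzero are

$$\partial_{u_0}G=(3-N)\varepsilon^N,\qquad\partial_{u_1}G=N\varepsilon^{N-1}.$$

Every real cubic form is a sum of cubes of linear forms, so $G(u)=\sum_i(Lu)_i^3$ for some matrix $L$. Adding cancelling pairs of cubes makes $L$ injective. Use (17) with $t_0=1$ and with $H$ the orthogonal projector onto $(\operatorname{range}L)^\perp$.

The implicit function theorem gives an analytic map $h(u)=O(\|u\|^2)$, with values in $(\operatorname{range}L)^\perp$, such that $\nabla E_0(Lu+h(u))\in\operatorname{range}L$. The analytic function $\tilde E(u)=E_0(Lu+h(u))$ satisfies

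$$\tilde E(u)=\tfrac16\varphi'''(1)G(u)+O(\|u\|^4),\qquad\|\nabla E_0(Lu+h(u))\|\asymp\|\nabla\tilde E(u)\|.$$

Evaluate it at $u=c\,\varepsilon^Nu(\varepsilon)$, with $c>0$ small and fixed. As $\varepsilon\downarrow0$, we get $\tilde E\asymp\varepsilon^{4N}$ and $\|\nabla\tilde E\|\lesssim\varepsilon^{3N-1}$. Every KL exponent is therefore at least $\frac34-\frac1{4N}$, and $N$ is arbitrary. □

The matrices in Proposition 16 are not claimed to be convolutions.

### B. SLOWER RATES OUTSIDE THE HYPOTHESES

The following lemma produces slowly convergent sequences. Analogous constructions for continuous flows go back to Adams and Simon [14]. We use the center manifold theorem [15, Section 5.1] in this form. If the derivative of a smooth local diffeomorphism at a fixed point has a simple eigenvalue $1$ and no other eigenvalue of modulus one, then there is a locally invariant curve, of any prescribed finite smoothness, tangent to the corresponding eigenvector.

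**Lemma 17:** Let $\varphi\ge0$ be continuous. Let $w^*$ be a critical point such that $x^*$ has no zero entry, $\varphi$ is analytic near each $|x_i^*|$, and $B^T(b-Cw^*)\in\operatorname{ri}N_\Omega(y^*)$. Let $Y$ be the affine hull of the smallest face of $\Omega$ containing $y^*$, and let $F_0$ be the restriction of $F$ to $\mathbb R^m\times Y$.

Suppose that $\nabla^2F_0(w^*)$ has a one-dimensional kernel. Suppose also that an analytic curve $\Gamma$ in $\mathbb R^m\times Y$ satisfies $\Gamma(0)=w^*$, $\Gamma'(0)\ne0$ and

$$F_0(\Gamma(t))=F(w^*)+ct^j+O(t^{j+1}),\qquad\nabla F_0(\Gamma(t))=O(t^{j-1}),$$

where $c>0$ and $j\ge3$. Let $\alpha,\beta$ satisfy Assumption 7, with $\alpha\beta\ne1+\beta$. Then, for all large $r,s$, some LADMM sequence satisfies $\|w^k-w^*\|\asymp k^{-1/(j-2)}$.

*Proof:* Let $T$ be the map $\zeta=(w,e)\mapsto\zeta^+$ given by (5), near $\zeta^*=(w^*,0)$ in $\mathbb R^m\times Y\times\mathbb R^l$. Every orbit of $T$ is an LADMM sequence, as one sees by taking $z^0=b-Cw^0-e^0$ and $\lambda^0=z^0+(\alpha-1)\beta e^0$.

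Since $f\ge0$, every minimizer in the $x$-step lies within $O(r^{-1/2})$ of $x$. For large $r$ it is therefore unique and depends analytically on $\zeta$. By the relative interior condition, the $y$-step is a projection onto $Y$. Thus $T$ is analytic, and (5) gives

$$\|T\zeta-\zeta\|\lesssim\|\nabla P(\zeta)\|. \tag{18}$$

As $r,s\to\infty$, the derivative $J=DT(\zeta^*)$ tends to $\operatorname{diag}(I,\gamma I)$, where $\gamma=1-\alpha\beta/(1+\beta)\ne0$. So $T$ is a local diffeomorphism.

Identify $\Gamma$ with $(\Gamma,0)$, and let $\kappa=\Gamma'(0)$. This vector spans the kernel of $S=\nabla^2P(\zeta^*)$, and $J\kappa=\kappa$ by (18). Expanding (4) at $\zeta^*$ gives

$$\langle S\eta,\eta\rangle-\langle SJ\eta,J\eta\rangle\ge2a_1\|J\eta-\eta\|^2,\qquad\|SJ\eta\|\le a_2\|J\eta-\eta\|.$$

The first inequality, extended to complex vectors, shows that $1$ is the only eigenvalue of modulus one. It also excludes $J\eta=\eta+\kappa$. The second shows that $\ker(J-I)=\mathbb R\kappa$. Hence $1$ is simple, and there is a $C^{j+1}$ center curve $W$.

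Choose a linear functional $\pi$ with $\pi(\kappa)=1$, and parametrize both $W$ and $\Gamma$ by $t=\pi(\zeta-\zeta^*)$. Write $T(W(t))=W(t^+)$ and $D=W(t)-\Gamma(t)\in\ker\pi$. By (18),

$$(t^+-t)(\kappa+o(1))=(J-I)D+o(\|D\|)+O(t^{j-1}).$$

The map $(u,D)\mapsto u\kappa-(J-I)D$ is injective on $\mathbb R\times\ker\pi$. Therefore $|t^+-t|+\|D\|=O(|t|^{j-1})$.

It follows that $g(t):=P(W(t))-P(\zeta^*)=ct^j+O(t^{j+1})$. Since $g$ is $C^{j+1}$, we have $g'(t)\asymp t^{j-1}$ for small $t>0$. The second inequality in (4) gives $|t^+-t|\gtrsim g'(t^+)\asymp t^{j-1}$, and the first gives $t^+<t$. Thus $t-t^+\asymp t^{j-1}$. An orbit on $W$ starting at a small $t_0>0$ therefore has $t_k\asymp k^{-1/(j-2)}$. □

**Theorem 18:** Let $\varphi$ be one of the three regularizers, and let $a>0$ satisfy $a^2<-\varphi''(0+)$. For every integer $j\ge4$ there are $n$ and $b\in\mathbb R^n$ such that the one-pixel, $n$-frame model

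$$A=B=aI,\qquad\Omega=\{t\mathbf 1:|t|\le1\}$$

has a strict saddle $w^*$ with the following property. For all $\alpha,\beta$ as in Lemma 17 and all large $r,s$, some LADMM sequence satisfies

$$\|w^k-w^*\|\asymp k^{-1/(j-2)}.$$

For the bridge regularizer one may take $a=1$, that is, no blur.

*Proof:* Write $\phi(x)=\varphi(|x|)$. There is a unique $\bar x>0$ with $a^2+\varphi''(\bar x)=0$, and this zero is simple. Let $U=\mathbb R\setminus\{0,\pm\bar x\}$.

Given $u\in U$, consider one frame with datum $b_u=au+\phi'(u)/a$ and background value $t$. The equation

$$\phi'(X)+a\big(a(X+t)-b_u\big)=0$$

has an analytic solution $X_u(t)$ with $X_u(0)=u$. Put

$$R_u(t)=\phi(X_u(t))+\tfrac12\big(a(X_u(t)+t)-b_u\big)^2 .$$

Then $R_u'=-\phi'(X_u)$ and $X_u'=-a^2/(a^2+\phi''(X_u))$. Hence the derivatives $V_i(u)=R_u^{(i)}(0)$ satisfy

$$V_1=-\phi',\qquad V_{i+1}=-\frac{a^2}{a^2+\phi''}\,V_i' .$$

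By induction, $V_i$ has a pole of odd order $2i-3$ at $\bar x$ for each $i\ge2$.

Let $V=(V_1,\dots,V_j)$. We claim that every vector in $\mathbb R^j$ is a finite sum of values of $V$.

First, every nonzero linear combination of the $V_i$ takes both signs on $U$. If it involves some $V_i$ with $i\ge2$, it has a pole of odd order. Otherwise it is a nonzero odd function. Thus the convex cone generated by $V(U)$ is all of $\mathbb R^j$.

Second, $V_1',\dots,V_j'$ are linearly independent, because they have different pole orders at $\bar x$. By the inverse function theorem, the sums of $j$ values of $V$ contain a ball with some center $g$ and radius $\varepsilon>0$. The finite sums therefore contain the ball with center $Ng$ and radius $N\varepsilon$, for every positive integer $N$.

Write $-g=\sum_ht_hV(u_h)$ with $t_h\ge0$. Then $\sum_h\lceil Nt_h\rceil V(u_h)=-Ng+O(1)$. Adding this sum to the ball just found and letting $N\to\infty$ proves the claim.

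Now choose $u_1,\dots,u_n\in U$ with $\sum_hV(u_h)=(0,\dots,0,1)$. Take $b=(b_{u_1},\dots,b_{u_n})$ and

$$\Gamma(t)=(X_{u_1}(t),\dots,X_{u_n}(t),\ t\mathbf 1),\qquad w^*=\Gamma(0).$$

Then

$$F(\Gamma(t))=F(w^*)+t^j/j!+O(t^{j+1}).$$

The $x$-gradient vanishes along $\Gamma$, and the derivative with respect to the background value is $O(t^{j-1})$. The $x$-block of the Hessian is invertible, and its Schur complement is $\sum_hV_2(u_h)=0$. So the Hessian has a one-dimensional kernel. Finally, $N_\Omega(0)$ is a subspace, so the relative interior condition holds.

Lemma 17 gives the stated rate. Since $j\ge4$, Theorem 14 shows that $w^*$ is a strict saddle. □

**Proposition 19:** Let $\varphi\ge0$ be continuous, and analytic near some $t_0>0$ with $\varphi'(t_0)>0$, $\varphi''(t_0)<0$ and $\varphi^{(4)}(t_0)>0$. Then some two-pixel instance has a strict local minimizer $w^*$ with the following property. For all $\alpha,\beta$ as in Lemma 17 and all large $r,s$, some LADMM sequence satisfies $\|w^k-w^*\|\asymp k^{-1/2}$.

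*Proof:* Use (17) with $m=2$ and $H=\frac h2\mathbf 1\mathbf 1^T$, where $h>0$. Write $d=(u+t,u-t)$, and evaluate all derivatives of $\varphi$ at $t_0$. Minimizing $E_0$ locally in $u$ gives $u(t)=-\varphi'''t^2/(2h)+O(t^4)$, with value

$$\Big(\frac{\varphi^{(4)}}{12}-\frac{(\varphi''')^2}{4h}\Big)t^4+O(t^5).$$

The coefficient is positive for large $h$. Since the constraint on $y$ is strictly active, $w^*$ is a strict local minimizer. Apply Lemma 17 with $j=4$ to the curve defined by $u(t)$. □

For example, Proposition 19 applies to $\varphi(t)=\log(1+t^2)$ with $t_0=2$.

## V. CONCLUSION

For least-squares background/foreground extraction with a bridge, fraction or logistic regularizer, LADMM under Assumption 7 has only two rates at second-order stationary limits: linear and exactly $1/k$. The constants depend on the instance, but the exponents do not. Theorem 13 gives the same conclusion for every method that generates descent sequences. The KL exponent can approach $3/4$ at these points, so it does not always describe the true rate. At strict saddles no uniform power rate exists. We have not determined whether LADMM avoids strict saddles from almost every initial point.
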